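\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\gaus}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\HC}{\mathrm{HC}}
\newcommand{\tot}{\mathrm{sum}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Hyb}{\mathsf{H}}

\title{Hardness of Reliably Learning Gaussian Halfspaces\\
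from Sparse Noisy Parities or Binary-Secret LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Ren and Zarifis showed that Gaussian halfspaces are much easier to learn
reliably than agnostically. They also gave Statistical Query evidence that reliable learning
still has no fully polynomial algorithm. We establish this barrier for all algorithms, under
well-studied assumptions. A reliable learner with running time $\poly(d,1/\eps)$, proper or not,
would learn $r$-sparse parities at every noise rate $\eta<1/2$ in time $F(r,\eta)\,n^{O(1)}$,
and would make learning juntas fixed-parameter tractable. It would also solve
$\ell$-dimensional Learning With Errors with binary secrets in time
$2^{O(\ell(\log\log\ell)^2/\log\ell)}$. The same consequences follow from a fully polynomial
learner for one noiseless halfspace under covariate shift.

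Our main tool is a composition theorem for planted problems: if one weak correlation among $r$
coordinates can be hidden, then so can a deep tree of such correlations, and the exponent of the
loss does not depend on the depth. This turns two-sided noise of any constant rate into
distributions that look Gaussian but leave a large halfspace essentially empty.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the reliable agnostic model of Kalai, Kanade and Mansour~\cite{KKM12}, false positives must be
avoided almost entirely, and false negatives are minimized subject to that constraint. The model
lies between realizable and agnostic learning, and it is closely tied to learning under covariate
shift~\cite{GKKM20,KK21}. We consider it for halfspaces under the standard Gaussian $\gaus_d$.

\begin{definition}[Reliable Learning of Gaussian Halfspaces]\label{def:reliable}
Let $D$ be a distribution on $\R^d\times\{\pm1\}$ with $\bx$-marginal $\gaus_d$. Write
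$R_+(h)=\pr[h(\bx)=1,\,y=-1]$ and $R_-(h)=\pr[h(\bx)=-1,\,y=1]$.
A reliable learner receives $\eps$ and i.i.d.\ samples from $D$. With probability at least $2/3$
it outputs $h:\R^d\to\{\pm1\}$ such that $R_+(h)\le\eps$, and $R_-(h)\le R_-(f)+\eps$ for every
halfspace $f$ with $R_+(f)=0$.

A learner is \emph{fully polynomial} if, for some constant $A$, both running it and evaluating its
hypothesis take time at most $(d/\eps)^A$.
\end{definition}

Diakonikolas, Ren and Zarifis~\cite{DRZ24} gave a reliable learner whose dependence on the
dimension is $d^{O(\log\min\{1/\alpha,1/\eps\})}$, where $\alpha$ is the bias of the optimal
halfspace. They also proved a Statistical Query (SQ) lower bound of $d^{\Omega(\log(1/\alpha))}$
when $\eps$ is a small multiple of $\alpha$. An SQ bound constrains only one family of algorithms,
and such bounds for hidden-direction problems have been bypassed before~\cite{DK22,ZSWB22}.

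For \emph{agnostic} learning of Gaussian halfspaces, the SQ evidence is supported by reductions
from sparse noisy parities~\cite{KK14} and from Learning With Errors (LWE)~\cite{DKR23,Tie23}.
In those reductions every useful halfspace makes errors of both types, so a reliable learner may
simply answer $-1$. As far as we know, no reduction showing hardness for
Definition~\ref{def:reliable} has been published.
\begin{center}
\emph{Is reliable learning of Gaussian halfspaces hard for all algorithms,\\
or only for Statistical Query algorithms?}
\end{center}
We show that it is hard for all algorithms, unless both of the following problems are far easier
than is currently known.

\begin{definition}[Source Problems]\label{def:sources}
\leavevmode
\begin{enumerate}[leftmargin=*]
\item In \emph{sparse noisy parity} with parameters $(n,r,\beta)$, one must find a set
$S\subseteq[n]$ of size at most $r$ from samples $(\bx,\,e\oplus\bigoplus_{j\in S}x_j)$. Here $\bx$
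is uniform in $\{0,1\}^n$, and $e$ is an independent bit with $\pr[e=1]\le(1-\beta)/2$.
\item In \emph{binary-secret LWE} with parameters $(\ell,q,\sigma)$, a uniform secret
$\bs\in\{0,1\}^\ell$ is fixed. One must distinguish samples
$(\ba,\,\langle\ba,\bs\rangle/q+e\bmod1)$, with $\ba$ uniform in $\Z_q^\ell$ and
$e\sim\gaus(0,\sigma^2)$, from uniform samples.
\end{enumerate}
In both problems the number of samples is limited only by the running time.
\end{definition}

\begin{theorem}[Main Result]\label{thm:main}
Suppose that Gaussian halfspaces have a fully polynomial reliable learner. Then there is a constant
$C$ such that the following hold.
\begin{enumerate}[leftmargin=*]
\item For all $r\ge2$ and $\beta\in(0,1]$, sparse noisy parity can be solved in time
$n^C\exp(r^{Cr/\beta})$.
\item For some function $F$, $r$-juntas on $\{0,1\}^n$ can be learned from uniform examples in time
$F(r)\,n^C$.
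\item For $q=\poly(\ell)$ and $\sigma\le(\log\ell)^{-3}$, binary-secret LWE can be solved in time
$2^{O(\ell(\log\log\ell)^2/\log\ell)}$.
\end{enumerate}
\end{theorem}

The constant $C$ depends on neither $r$ nor $\beta$. Thus it suffices to assume that for every $C$
there are \emph{some} constant sparsity and \emph{some} constant noise rate, however close to
$1/2$, at which noisy parities cannot be learned in time $O(n^C)$. The known algorithms for the
first two problems take time $n^{\Theta(r)}$~\cite{MOS04,Val15}. For the third, the best bound we
know is $2^{O(\ell/\log\log\ell)}$, due to Kirchner and Fouque~\cite{KF15}.

Our method also applies to learning under covariate shift, where the labels have no noise.

\begin{definition}[Learning under Covariate Shift]\label{def:shift}
The learner receives $\eps$, samples from $\gaus_d$ labeled by an unknown halfspace $f$, and
unlabeled samples from an arbitrary distribution $Q$. With probability at least $2/3$ it outputs
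$h:\R^d\to\{\pm1,?\}$ such that $\pr_Q[h(\bx)=-f(\bx)]\le\eps$ and, in case $Q=\gaus_d$, also
$\pr_Q[h(\bx)={?}]\le\eps$.
\end{definition}

Every PQ learner~\cite{GKKM20} meets this definition. So does every testable learner with
distribution shift (TDS)~\cite{KSV24a} with failure probability at most $1/6$, if rejection is read
as $h\equiv{?}$.

\begin{theorem}[Covariate Shift]\label{thm:shift}
The conclusions of Theorem~\ref{thm:main} also follow from a fully polynomial learner for
Definition~\ref{def:shift}.
\end{theorem}

We note two limits of these results. They exclude polynomial time, but do not recover the full
exponent $\log(1/\alpha)$ of the SQ bound. Also, we do not obtain hardness from worst-case lattice
problems. Through the known reductions~\cite{BLPRS13,Mic18}, exponential worst-case hardness yields
only a $2^{\Omega(\ell/\log\ell)}$ bound for binary secrets, and this is slightly too weak to
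contradict the third conclusion.

\subsection{Overview of Techniques}

A learner with running time $(d/\eps)^A$ can notice false positives that occur at rate $\eps^A$. A
reduction therefore has to produce negative examples that look Gaussian, but put mass at most
$\alpha^B$ on some halfspace of Gaussian mass $\alpha$, where $B\gg A$. A noisy parity offers much
less. Any $r-1$ of its $r$ relevant variables are independent. If we convert these variables into
Gaussians, the tail exponent of their sum changes by a factor that tends to $1$ as $r$ grows. Yet
$r$ has to be large for the parity to be hard.

\paragraph{Amplifying the Tail}
We compound this small effect. Take $r$ blocks of coordinates, and call a block \emph{rare} when its
sum is among its largest values. Using noisy parities, we make it less likely that all $r$ blocks
are rare together, while any $r-1$ of them stay independent. The result is a larger block, and we
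repeat the operation on such blocks. We call the outcome a \emph{tower}. Each level lowers the
logarithm of the moment generating function, at a suitable point, by a fixed amount per coordinate.
After $m=O(B^2r/\beta)$ levels, the tail exponent has grown by a factor of $B$. Making simultaneous
rare blocks more likely gives a heavy tail instead, which is what Theorem~\ref{thm:shift} needs.

\paragraph{Hiding the Tower}
The main difficulty is to prove that a tower, planted on random coordinates, is undetectable. Each
of its coordinates takes part in $m$ correlations. A reduction that embeds its challenge in one
level must simulate the lower levels, and knowing those levels reveals where the tower is.

We solve this by adding decoys. Suppose that the instance contains $n$ independent copies of each
of $r$ blocks. Even to someone who knows where all copies are, correlating one secret copy of each
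is just a hidden parity on the indicators of being rare. So $r$ blocks can be merged, or split
again, whenever enough spare copies are present. The spare copies are not used up. We therefore
build them once from the bottom up, create one complete tower, and dismantle the spare copies from
the top down. The whole process takes $O(d)$ indistinguishable steps. A plain induction on the
depth would lose a factor of $n$ per level, and $n^m$ exceeds the cost of brute force.

\paragraph{Technical Comparison with Prior Work}
Klivans and Kothari~\cite{KK14} embed a single parity into Gaussian space. This gives a halfspace
with a small advantage, which suffices for agnostic hardness. Applebaum, Barak and
Wigderson~\cite{ABW10} use a small hidden set of highly dependent coordinates, and they assume that
such a set cannot be found. Here the corresponding statement is proved from the hardness of a single
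parity. Towers are a probabilistic analogue of product codes. Building auxiliary objects and later
erasing them is reminiscent of Bennett's reversible computation~\cite{Ben89}. Our passage from LWE
to a sparse problem follows the lossy-mode arguments of~\cite{GKPV10,Mic18,GVV22}, and we claim no
novelty for it.

\subsection{Related Work}

Distribution-free reliable learning was studied in~\cite{KKM12,KT14}. Diakonikolas, Iakovidis, Kane
and Ma~\cite{DIKM26} extend the algorithmic result of~\cite{DRZ24} to multi-index models, and prove
further SQ lower bounds. For one halfspace with Gaussian training data, PQ and TDS learning are
possible in time $d^{O(\log(1/\eps))}$~\cite{KSV24a,GSSV24}, and a nearly matching SQ bound is
known~\cite{KSV24b}.

Huang and Juba~\cite{HJ26} prove LWE hardness for a one-sided problem that they also call reliable
learning. It concerns homogeneous halfspaces that may make false positive errors. With the
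error-free benchmark of Definition~\ref{def:reliable}, the homogeneous case takes polynomial
time~\cite{DRZ24}. Vardi~\cite{Var26} derives hardness of learning juntas of growing size from
subexponential LWE.

\subsection{Preliminaries}

We write $\tot(\bx)$ for the sum of the coordinates of $\bx$, and $\T=\R/\Z$. For $g\sim\gaus_1$
and $t\ge2$,
\begin{equation}\label{eq:gauss}
e^{-t^2}\le\pr[g\ge t]\le e^{-t^2/2}.
\end{equation}
We charge unit time for real arithmetic and for drawing a uniform or Gaussian number. A learner or
hypothesis that exceeds its time bound is stopped.

Fix $r\ge2$. For $p\le1/2$ and $z\in[0,1/p]$, define a distribution on $\{0,1\}^r$ by
\begin{equation}\label{eq:nu}
\nu_{p,z}(\bxi)=p^{|\bxi|}(1-p)^{r-|\bxi|}+(z-1)\,p^r(-1)^{r-|\bxi|}.
\end{equation}
Under $\nu_{p,z}$, any $r-1$ bits are independent with mean $p$, and all $r$ bits equal $1$ with
probability $zp^r$. These properties determine the expectation of every monomial, so they
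characterize $\nu_{p,z}$. In particular, the coordinatewise product of independent draws from
$\nu_{p,z}$ and $\nu_{p',z'}$ has law $\nu_{pp',zz'}$.

\section{Hiding a Tower of Correlations}\label{sec:hide}

This section proves the composition theorem. Section~\ref{ssec:towers} defines towers, and
Section~\ref{ssec:decoys} shows that they can be hidden. Both source problems will be reduced to the
following one.

\begin{definition}[Hidden Correlation]\label{def:hc}
Let $b\ge2$ be an integer and $\kappa\in(0,1]$. In $\HC(n,r,b,\kappa)$, an oracle answers each query
$z\in[b^{-\kappa},b^{\kappa}]$ with a fresh matrix $\bxi\in\{0,1\}^{r\times n}$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item In the null case, the entries are independent with mean $1/b$.
\item In the planted case, there is a fixed secret $(j_1,\dots,j_r)\in[n]^r$. The entries
$(\xi_{i,j_i})_{i\in[r]}$ have law $\nu_{1/b,z}$. The other entries have mean $1/b$ and are
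independent of these and of each other.
\end{enumerate}
An algorithm solves the problem if it identifies the case with probability at least $0.99$,
whatever the secret.
\end{definition}

Let $p=b^{-c}$ for a positive integer $c$. By multiplying $c$ answers entrywise, we can simulate the
same oracle, with the same secret, for mean $p$ and any $z\in[p^\kappa,p^{-\kappa}]$.

\subsection{Towers}\label{ssec:towers}

Let $P$ be a distribution on vectors, and let $L$ and $1/p$ be positive integers. Draw $L/p$
independent samples from $P$ and sort them by their sums. The \emph{rare part} $P^{(1)}$ is the law
of a uniform choice among the top $L$ samples. The \emph{common part} $P^{(0)}$ is the law of a
uniform choice among the others. A uniform choice from the whole list has law $P$, so
\begin{equation}\label{eq:mix}
P=p\,P^{(1)}+(1-p)\,P^{(0)}.
\end{equation}

\begin{definition}[Tower]\label{def:tower}
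A tower consists of the complete $r$-ary tree of depth $m$, an integer $L\ge1$, and numbers
$p_1,\dots,p_m\in\{b^{-1},b^{-2},\dots\}$. A \emph{setting} $\bz$ assigns a number
$z_u\in[p_j^\kappa,p_j^{-\kappa}]$ to each node $u$ of height $j\ge1$.

For a node $u$ of height $j$ we define a distribution $P_u^{\bz}$ on $\R^{r^j}$. At a leaf it is
$\gaus_1$. Otherwise let $u_1,\dots,u_r$ be the children of $u$. Draw $\bxi\sim\nu_{p_j,z_u}$, then
draw $\bx_i\sim(P^{\bz}_{u_i})^{(\xi_i)}$ independently, and output $(\bx_1,\dots,\bx_r)$. The rare
and common parts are taken with parameters $L$ and $p_j$.

We write $P^{\bz}$ for the distribution at the root and $k=r^m$ for its dimension. The \emph{cost}
of the tower is $W=\prod_{j=1}^m(rL/p_j)$.
\end{definition}

By direct recursion, all of these distributions and their parts can be sampled exactly in time
$\poly(W,2^r)$. The next lemma will give us labeled examples whose marginal is exactly Gaussian.

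\begin{lemma}\label{lem:average}
If the values $z_u$ are independent and have mean $1$, then $\E_{\bz}[P^{\bz}]=\gaus_k$.
\end{lemma}
\begin{proof}
Fix the values strictly below a node $u$. By~\eqref{eq:nu}, $P_u^{\bz}$ is an affine function of
$z_u$. At $z_u=1$ the bits $\xi_i$ are independent, so~\eqref{eq:mix} shows that $P_u^{\bz}$ is then
the product of the $P_{u_i}^{\bz}$. Averaging over $z_u$ therefore gives this product. Its factors
depend on disjoint sets of values, and the lemma follows by induction on the height.
\end{proof}

\subsection{Building and Removing Decoys}\label{ssec:decoys}

Fix a tower and a distribution on settings that can be sampled in time $\poly(W)$. Let $d=nmk$. We
compare two experiments, each of which outputs $N$ pairs $(\bz,\bx)$ with independent settings
$\bz$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item In the \emph{null experiment}, each $\bx$ is an independent draw from $\gaus_d$.
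\item In the \emph{planted experiment}, a uniform permutation of $[d]$ is chosen once and kept
secret. Each $\bx$ is drawn from $P^{\bz}\otimes\gaus_{d-k}$, and its coordinates are then permuted.
\end{enumerate}

\begin{theorem}[Composition]\label{thm:compose}
Suppose that a test runs in time $T$, and that its acceptance probability in the planted experiment
exceeds that in the null experiment by at least $1/4$. Then $\HC(n,r,b,\kappa)$ can be solved in
time $\poly(T,N,d,W,2^r)$, where the polynomial is universal.
\end{theorem}

We first describe the hybrids. Condition on the settings $\bz^{(1)},\dots,\bz^{(N)}$. A \emph{block
of type $u$} is a matrix with $N$ independent rows, whose row $s$ has law $P_u^{\bz^{(s)}}$. A
\emph{configuration} is a multiset of nodes whose blocks have $d$ columns in total. It defines an
experiment: draw one independent block for each element, place the blocks side by side, permute the
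columns uniformly, and output the rows with their settings.

A \emph{merge at $u$} is allowed when the configuration has at least $n$ copies of every child of
$u$. It removes one copy of each child and adds one copy of $u$. A \emph{split} is the inverse of an
allowed merge.

\begin{lemma}\label{lem:moves}
At most $2d$ merges and splits lead from the configuration with $nm$ copies of every leaf to a
configuration that consists of one copy of the root together with leaves.
\end{lemma}
\begin{proof}
For $j=1,\dots,m-1$ in turn, merge $n(m-j)$ times at every node of height $j$. Each child of such a
node starts this stage with $n(m-j+1)$ copies and ends it with $n$, so these merges are allowed.
Every node except the root now has exactly $n$ copies. Merge once at the root.

Next, for $j=m-1,\dots,1$ in turn, split all remaining copies of the nodes of height $j$. Their
children were not involved in the merge at the root and have not yet been split. Each child thus has
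at least $n$ copies, so these splits are allowed.

Every merge lowers the number of blocks and every split raises it. This number stays between $1$ and
$d$, so there are at most $d$ moves of each kind.
\end{proof}

The first configuration defines the null experiment, and the last defines the planted experiment.
The reduction embeds its challenge in one move between them.

\begin{center}
\fbox{\parbox{5.9in}{
\textbf{Algorithm 1: Embedding a Hidden Correlation in One Move.}

\smallskip
\textbf{Input:} An oracle for $\HC(n,r,b,\kappa)$ and a test as in Theorem~\ref{thm:compose}.

\textbf{Output:} One bit.
\begin{enumerate}[leftmargin=7mm]
\item Draw the settings $\bz^{(1)},\dots,\bz^{(N)}$. Choose a uniformly random move from
Lemma~\ref{lem:moves}. Let it take place at a node $u$ of height $h$ with children $u_1,\dots,u_r$,
and let $\mathcal C$ be the configuration on its unmerged side.
\item Build blocks $X_{i,j}$ for $i\in[r]$ and $j\in[n]$ as follows. For each row $s\in[N]$, obtain
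a matrix $\bxi$ from the oracle with mean $p_h$ and query $z_u^{(s)}$. Draw row $s$ of each
$X_{i,j}$ independently from $(P_{u_i}^{\bz^{(s)}})^{(\xi_{i,j})}$.
\item Let $X_{i,1},\dots,X_{i,n}$ stand for $n$ of the copies of $u_i$ in $\mathcal C$. Sample the
other blocks of $\mathcal C$ directly, permute all columns uniformly, and run the test.
\item Return the answer of the test if the move is a merge, and the opposite answer if it is a
split.
\end{enumerate}}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:compose}]
If the oracle is null, then by~\eqref{eq:mix} the $X_{i,j}$ are independent blocks of types $u_i$.
So the test receives the experiment of $\mathcal C$.

If the oracle is planted, then by Definition~\ref{def:tower} the matrix
$(X_{1,j_1},\dots,X_{r,j_r})$ is a block of type $u$. Here we use that the secret is the same in all
rows. The other $X_{i,j}$ are independent blocks of types $u_i$. After the columns are permuted, the
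test receives exactly the experiment on the merged side of the move, whatever the secret is.

Let there be $M\le2d$ moves, and let $\pi_l$ be the acceptance probability of the test after $l$
moves. Given that move $l$ is chosen, the probability that Algorithm~1 returns $1$ with a planted
oracle, minus that with a null oracle, is $\pi_l-\pi_{l-1}$. By Step~4 this holds for both kinds of
move. The overall difference is thus $(\pi_M-\pi_0)/M\ge1/(8d)$.

Run Algorithm~1 $O(d^2)$ times with the given oracle, and as many times with a simulated null
oracle. Comparing the two frequencies solves the problem.
\end{proof}

\section{Towers with Light and Heavy Tails}\label{sec:tails}

We now choose towers that change the Gaussian tail exponent by any prescribed factor. Throughout
this section, $B\ge2$ is an integer, and
\begin{equation}\label{eq:depth}
m=\lceil64B^2r/\kappa\rceil,\qquad k=r^m.
\end{equation}
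The \emph{lowest} setting has $z_u=p_j^{\kappa}$ at every node of height $j$, and the \emph{highest}
has $z_u=p_j^{-\kappa}$. In either one, all nodes of height $j$ have the same distribution, which we
call $P_j$.

\begin{lemma}[Light Tail]\label{lem:light}
For every $t_0\ge0$ there are a number $t$ with
$\max\{t_0^2,64k\}\le t^2\le t_0^2+O(k\log(br)/\kappa)$ and an explicit tower of depth $m$ and cost
at most $e^{t^2}$, whose lowest setting satisfies
\[
\pr_{\bx\sim P_m}\big[\tot(\bx)\ge t\sqrt k\big]\le e^{-Bt^2/2}.
\]
\end{lemma}
\begin{proof}
Let $\lambda$ be the least integer multiple of $\ln b$ such that $\kappa\lambda\ge2\ln(r+1)$ and
$64\lambda k\ge t_0^2$. Then $\lambda>1$. Put
\[
t=8\sqrt{\lambda k},\qquad L=4B,\qquad p_j=e^{-\lambda r^{j-1}}.
\]
The bounds on $t$ are immediate. Since $\ln(4B)\le m$ and $m^2\le k$, we also have
$\ln W\le\ln k+m^2+\lambda k\le t^2$.

Write $M_j(\theta)=\E_{P_j}[e^{\theta\,\tot(\bx)}]$ for $\theta\ge0$. Fix $j\ge1$, and abbreviate
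$K=r^{j-1}$, $p=p_j$ and $M=M_{j-1}(\theta)$. Let $\mu_1$ and $\mu_0$ be the expectations of
$e^{\theta\,\tot(\bx)}$ under the rare and common parts of $P_{j-1}$. Sorting gives
$\mu_0\le\mu_1$. By~\eqref{eq:mix}, it follows that $M-\mu_0=p(\mu_1-\mu_0)\ge0$. Now~\eqref{eq:nu}
yields the exact recursion
\begin{equation}\label{eq:rec}
M_j(\theta)=\sum_{\bxi}\nu_{p,p^\kappa}(\bxi)\prod_{i=1}^r\mu_{\xi_i}
=M^r-(1-p^\kappa)(M-\mu_0)^r.
\end{equation}
We draw two consequences. First, $M_j(\theta)\le M^r$. By induction,
\begin{equation}\label{eq:subg}
M_j(\theta)\le e^{\theta^2r^j/2}\qquad\text{for all $j$ and all $\theta\ge0$}.
\end{equation}
Second, since $M^r-(M-\mu_0)^r\le r\mu_0M^{r-1}$,
\begin{equation}\label{eq:gain}
M_j(\theta)\le p^\kappa M^r+r\mu_0M^{r-1}.
\end{equation}

From now on let $\theta=8B\sqrt\lambda$. We bound $\mu_0$. The sum of a common sample is at most the
average of the $L$ largest sums in the list. Summing over all $L$-subsets of the list and
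using~\eqref{eq:subg}, we get
\begin{equation}\label{eq:common}
\mu_0\le\binom{L/p}{L}M_{j-1}(\theta/L)^L\le(e/p)^L\,e^{\theta^2K/(2L)}\le e^{16B\lambda K}.
\end{equation}
The last step uses $L\ln(e/p)\le2L\lambda K=8B\lambda K$ and $\theta^2/(2L)=8B\lambda$.

We claim that $M_j(\theta)\le\exp(g_j\lambda r^j)$, where
\[
g_j=\max\{32B,\ 32B^2-j\kappa/(2r)\}.
\]
For $j=0$ this is an equality. Assume it for $j-1$, and let $g=g_{j-1}\ge32B$.
By~\eqref{eq:gain} and~\eqref{eq:common},
\[
M_j(\theta)\le e^{g\lambda rK}\big(e^{-\kappa\lambda K}+r\,e^{(16B-g)\lambda K}\big)
\le e^{g\lambda rK}(r+1)e^{-\kappa\lambda K}
\le e^{(g-\kappa/(2r))\lambda rK}.
\]
Since $g-\kappa/(2r)\le g_j$, the claim follows.

By~\eqref{eq:depth} we have $g_m=32B$. Also $\theta t\sqrt k=64B\lambda k$. Markov's inequality
bounds the tail probability by $e^{32B\lambda k-64B\lambda k}=e^{-Bt^2/2}$.
\end{proof}

\begin{lemma}[Heavy Tail]\label{lem:heavy}
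For every $t_0\ge0$ there are a number $t$ with
$\max\{t_0^2,8Bk\}\le t^2\le t_0^2+O(Bk\log b)$ and an explicit tower of depth $m$ and cost at most
$e^{3t^2}$, whose highest setting satisfies
\[
\pr_{\bx\sim P_m}\big[\tot(\bx)\ge t\sqrt k\big]\ge e^{-t^2/(2B)}.
\]
\end{lemma}
\begin{proof}
Let $c_0$ be the least integer such that $c_0\ge12B$ and $kc_0\ln b\ge t_0^2$. Put
\[
\tau=\sqrt{c_0\ln b},\qquad t=\tau\sqrt k,\qquad L=1,\qquad
c_j=\lceil(r-\kappa)c_{j-1}\rceil+r,\qquad p_j=b^{-c_{j-1}}.
\]
We show by induction that $\pr_{P_j}[\tot(\bx)\ge r^j\tau]\ge b^{-c_j}$. The case $j=0$
is~\eqref{eq:gauss}. At height $j$, all $r$ children are rare with probability $p_j^{r-\kappa}$. A
rare child is the best of $1/p_j$ samples, so its sum is at least $r^{j-1}\tau$ with probability at
least $1-(1-p_j)^{1/p_j}\ge1/b$. Hence the probability at height $j$ is at least
$p_j^{r-\kappa}b^{-r}\ge b^{-c_j}$.

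The recursion gives $c_j/r^j\le(1-\kappa/r)\,c_{j-1}/r^{j-1}+(r+1)/r^j$, and therefore
\[
c_j\le r^j\big(c_0e^{-\kappa j/r}+3\big).
\]
We have $e^{-\kappa m/r}\le1/(4B)$ and $3\le c_0/(4B)$. So $c_m\ln b\le t^2/(2B)$, which is the tail
bound. Finally, $\sum_{j<m}c_j\le2c_0k$, so $\ln W\le\ln k+2t^2\le3t^2$.
\end{proof}

\section{Hardness of Learning}\label{sec:hard}

\paragraph{Proof Overview}
We turn either kind of learner into a test for Theorem~\ref{thm:compose}, with $B$ a large multiple
of the learner's exponent. This solves the hidden correlation problem in a fixed polynomial time.
Two reductions from the source problems then finish the proof.

\begin{proposition}\label{prop:learner}
Suppose that Definition~\ref{def:reliable} or Definition~\ref{def:shift} has a fully polynomial
learner. Then there is a constant $C$ such that, for all parameters, $\HC(n,r,b,\kappa)$ can be
solved in time $n^C\,b^{\,r^{Cr/\kappa}}$.
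\end{proposition}

\begin{proof}
Let the integer $A$ be the learner's exponent. Put $B=8A$, take $m$ and $k$ from~\eqref{eq:depth},
and let $d=nmk$. In the planted experiment we condition on the permutation. Let $\bw$ be the unit
vector with entries $1/\sqrt k$ on the $k$ coordinates of the tower, and let $f$ be the halfspace
that is positive on $\{\langle\bw,\bx\rangle\ge t\}$, for the value of $t$ chosen below.

\medskip\noindent\textbf{Reliable learning.}
Apply Lemma~\ref{lem:light} with $t_0^2=\ln d$. Set $\eps=e^{-2t^2}$ and
$N=\lfloor(d/\eps)^A\rfloor\le e^{3At^2}$. At each node $u$ of height $j$, choose $z_u$
independently and uniformly from $\{p_j^\kappa,\,2-p_j^\kappa\}$. These values are allowed, because
$2-p_j^\kappa\le p_j^{-\kappa}$.

The test labels a pair $(\bz,\bx)$ with $y=-1$ if $\bz$ is the lowest setting, and with $y=1$
otherwise. There are fewer than $k$ internal nodes, so $\pr[y=-1]\ge2^{-k}$. The test runs the
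learner on the examples $(\bx,y)$ and obtains $h$. Let $\rho=\pr_{\gaus_d}[h(\bx)=1]$.

In the null experiment, $y$ is independent of $\bx$. With probability at least $2/3$ we have
$R_+(h)\le\eps$, and then
\[
\rho\le2^k\eps\le e^{-t^2}/4.
\]

In the planted experiment, the examples are i.i.d.\ from a distribution $D$. Its marginal is
$\gaus_d$ by Lemma~\ref{lem:average}. Obtain $D'$ from $D$ by setting $y=1$ whenever $f(\bx)=1$.
Then $D'$ has marginal $\gaus_d$, and $f$ makes no false positive errors on $D'$. By
Lemma~\ref{lem:light}, the total variation distance between $N$ samples of $D$ and of $D'$ is at
most
\[
Ne^{-Bt^2/2}\le e^{-At^2}\le0.01.
\]
So, with probability at least $2/3-0.01$, we have $R_-(h)\le R_-(f)+\eps$ on $D'$. In that case,
by~\eqref{eq:gauss},
\[
\rho\ge\pr_{D'}[h(\bx)=1,\,y=1]\ge\pr_{D'}[f(\bx)=1,\,y=1]-\eps\ge e^{-t^2}-\eps\ge3e^{-t^2}/4.
\]

The test estimates $\rho$ from $O(e^{2t^2})$ fresh Gaussian points, and accepts if the estimate
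exceeds $e^{-t^2}/2$. This step errs with probability at most $0.01$, so the advantage of the test
is more than $1/4$.

\medskip\noindent\textbf{Covariate shift.}
Apply Lemma~\ref{lem:heavy} with $t_0^2=2B\ln(5d)$, and always use the highest setting. Let $Q$ be
the law of the points $\bx$ in the experiment. Set $\eps=e^{-t^2/(2B)}/5$, so that
$(d/\eps)^A\le e^{t^2/8}$.

The test gives the learner fresh Gaussian training points, all labeled $-1$, together with unlabeled
points from $Q$. In the null experiment, define $f$ using an arbitrary unit vector $\bw$. In both
experiments the training labels agree with $f$, except with probability at most
$e^{t^2/8}e^{-t^2/2}\le0.01$. So the learner succeeds for the target $f$ with probability at least
$2/3-0.01$.

Suppose that it succeeds, and let $\rho=\pr_Q[h(\bx)=-1]$. In the null experiment, each of the
events $h={?}$, $h=-f$ and $f=1$ has probability at most $\eps$. Thus $\rho\ge1-3\eps$. In the
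planted experiment, Lemma~\ref{lem:heavy} gives $\pr_Q[f(\bx)=1]\ge5\eps$. Thus $\rho\le1-4\eps$.
Using $O(1/\eps^2)$ further points from $Q$, the test separates these cases with error at most
$0.01$. Again its advantage is more than $1/4$.

\medskip\noindent\textbf{Running time.}
In both cases, each of $T$, $N$, $d$, $W$ and $2^r$ is $e^{O(At^2)}$, and
\[
t^2=O\big(A\log n+Ak\log(br)/\kappa\big),\qquad k=r^{O(A^2r/\kappa)}.
\]
Theorem~\ref{thm:compose} now gives the stated bound, with $C$ depending only on $A$.
\end{proof}

The following two lemmas are proved in Appendix~\ref{app:sources}.

\begin{lemma}\label{lem:parity}
If $\HC(n,r',2,\beta)$ can be solved in time $T$ for all $2\le r'\le r$, then sparse noisy parity
with parameters $(n,r,\beta)$ can be solved in time $\poly(T,n,2^r,1/\beta)$.
\end{lemma}

\begin{lemma}\label{lem:lwe}
Let $\sigma\le2^{-9}r^{-5/2}$ and $n\ge1000\,r\,(r+1)^{\ell/r}$. If $\HC(n,r,64r^2,1/2)$ can be
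solved in time $T$, then binary-secret LWE with parameters $(\ell,q,\sigma)$ can be solved in time
$\poly(T,n,\ell,\log q)$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:shift}]
The first conclusion follows from Proposition~\ref{prop:learner} and Lemma~\ref{lem:parity}, after
enlarging $C$.

Feldman, Gopalan, Khot and Ponnuswami~\cite{FGKP09} show that $r$-juntas can be learned from uniform
examples using $2^{O(r)}$ runs of a learner for parities of at most $r$ variables with noise rate at
most $1/2-2^{-O(r)}$. So the second conclusion follows from the first.

For the third, let $C$ be the constant of Proposition~\ref{prop:learner}, and take
\[
r=\Big\lfloor\frac{\ln\ell}{4C\ln\ln\ell}\Big\rfloor,\qquad
n=\big\lceil1000\,r\,(r+1)^{\ell/r}\big\rceil.
\]
For large $\ell$ we have $r^{2Cr}\le\sqrt\ell$ and $(\log\ell)^{-3}\le2^{-9}r^{-5/2}$. By
Proposition~\ref{prop:learner} and Lemma~\ref{lem:lwe}, the logarithm of the running time is
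$O(\log n+\sqrt\ell\log r)=O(\ell(\log\log\ell)^2/\log\ell)$.
\end{proof}

\section{Conclusions and Open Problems}

Reliable learning of Gaussian halfspaces is easier than agnostic learning, but a fully polynomial
algorithm for it would already learn sparse parities with two-sided noise of any constant rate. The
reason is that hidden correlations compose at a small cost, and that composing them can distort a
Gaussian tail by any fixed power.

Two questions remain. The dimension of our towers is exponential in $r$. Can a construction of
dimension $\poly(r)$ be hidden as well? This would lead to quasi-polynomial lower bounds, and to
hardness from worst-case lattice problems. Also, the bias of our hard halfspaces tends to zero with
$d$. Can a reduction rule out running time $F(\eps)\,\poly(d)$ for every function $F$, as the SQ
bound of~\cite{DRZ24} suggests?

\appendix

\section{Omitted Proofs from Section~\ref{sec:hard}}\label{app:sources}

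\subsection{Proof of Lemma~\ref{lem:parity}}

Write $y=e\oplus\bigoplus_{j\in S}x_j$, where $\pr[e=1]=(1-\beta')/2$ and $\beta'\ge\beta$. Suppose
first that $|S|=r$ and that $\beta'$ is known. Assign each variable to one of $r$ rows at random.
With probability $r!/r^r\ge e^{-r}$, the variables of $S$ go to distinct rows. Assume that they do.

Given an example $(\bx,y)$, form an $r\times n$ matrix. Its entry $(i,j)$ is $x_j$ if variable $j$
was assigned to row $i$, and a fresh uniform bit otherwise. Add $y\oplus e'$ modulo $2$ to every
entry of the first row, where $e'$ is an independent bit. The $r$ entries that correspond to $S$ are
now uniform subject to having parity $e\oplus e'$. All other entries are uniform and independent.

For any $z$ with $|z-1|\le\beta'$, we can choose the bias of $e'$ so that this parity equals
$r\bmod2$ with probability $z/2$. The $r$ entries then have law $\nu_{1/2,z}$. Since
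$[2^{-\beta},2^\beta]\subseteq[1-\beta,1+\beta]$, we have simulated a planted oracle for
$\HC(n,r,2,\beta)$.

Now replace $x_j$ by a fresh uniform bit in every example before forming the matrix. If
$j\notin S$, the oracle is still planted. If $j\in S$, the label becomes independent of the input,
and the oracle is null. So $O(n\log n)$ runs of the solver recover $S$. Repeating with $O(e^r)$
assignments gives a list that contains $S$ with probability at least $0.9$.

In general we try every size from $2$ to $r$, and we add all sets of size at most $1$ to the list.
Let $T'$ bound the number of examples that the procedure uses. We also try every $\beta'$ in a grid
on $[\beta,1]$ of spacing $1/(100T')$. For the nearest grid point, the law of the examples is within
total variation distance $0.01$ of the assumed one. Finally, the parity on $S$ has correlation at
least $\beta$ with the label, and every other parity has correlation $0$. Fresh examples therefore
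identify $S$ in the list.\qed

\subsection{Proof of Lemma~\ref{lem:lwe}}

By adding noise, we may assume that $\sigma=2^{-9}r^{-5/2}$. Let $b=64r^2$. We consider four sources
of samples $((u_{ij}),u_0)\in\T^{r\times n}\times\T$. In each one, the secrets are drawn once and
everything else is fresh for each sample.
\begin{itemize}[leftmargin=9mm]
\item[$\Hyb_0$:] All entries are uniform and independent.
\item[$\Hyb_1$:] The secrets $\bs_{ij}\in\{0,1\}^\ell$ are independent and uniform, and $\bs_0$ is a
sum of $r$ further such vectors. For a uniform $\ba\in\Z_q^\ell$, we set
$u_{ij}=\langle\ba,\bs_{ij}\rangle/q+e_{ij}$ and $u_0=\langle\ba,\bs_0\rangle/q+e_0$. The errors are
independent with law $\gaus(0,(r+1)\sigma^2)$.
\item[$\Hyb_2$:] This is $\Hyb_1$ with $\bs_0=\sum_i\bs_{i,j_i}$, for a uniform secret
$(j_1,\dots,j_r)\in[n]^r$.
\item[$\Hyb_3$:] The $u_{ij}$ are uniform and independent, and $u_0=\sum_iu_{i,j_i}+E$ for an
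independent $E\sim\gaus(0,(r+1)^2\sigma^2)$.
\end{itemize}

\paragraph{The solver distinguishes $\Hyb_0$ from $\Hyb_3$.}
Given a phase $\phi\in\T$, add $\phi-u_0$ to every entry of the first row. Then let $\xi_{ij}$
indicate that $u_{ij}\in[0,1/b)$. Under $\Hyb_0$ this is a null oracle.

Under $\Hyb_3$, the $r$ secret entries are uniform subject to having sum $\phi-E$, and the other
entries are uniform and independent. So the secret bits have law $\nu_{1/b,z(\phi)}$, where
$z(\cdot)$ is the density on $\T$ of $Y=E+U_1+\dots+U_r$, and the $U_i$ are independent and uniform
on $[0,1/b)$.

By Chebyshev's inequality, $\pr[|E|>1/(64r)]\le1/(16r)$. Thus $Y$ lies in a fixed arc of length
$3/(64r)$ with probability at least $1-1/(16r)$. Averaging over this arc gives
$\max z\ge8r=b^{1/2}$. Averaging over its complement gives $\min z\le1/(8r)=b^{-1/2}$. By
continuity, every query in $[b^{-1/2},b^{1/2}]$ is realized by some phase. The function $z$ is
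explicit and $\poly(r)$-Lipschitz. So in time $\poly(T,r)$ we can compute phases that make the total
simulation error at most $0.01$. The solver then has advantage at least $0.97$.

\paragraph{$\Hyb_1$ and $\Hyb_2$ are statistically close.}
It suffices to compare the two laws of $((\bs_{ij}),\bs_0)$. Let $J\sim\mathrm{Bin}(r,1/n)$ be the
number of rows in which two independent choices of $(j_1,\dots,j_r)$ agree. The second moment of the
likelihood ratio factors over the $\ell$ coordinates, which gives
\[
1+\chi^2=\E[\tau_J^{\,\ell}],\qquad\tau_J=\sum_{v=0}^r\pr[V'=v\mid V=v].
\]
Here $V$ and $V'$ are sums of $r$ fair bits that have $J$ bits in common.

The number $\tau_J$ is the trace of the operator $g\mapsto\E[g(V')\mid V=\cdot\,]$. Write the bits
as signs. Then the elementary symmetric polynomials of degrees $h=0,\dots,r$ form an eigenbasis,
with eigenvalues $\binom Jh/\binom rh$. Hence
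\[
\tau_J=\sum_{h=0}^J\frac{\binom Jh}{\binom rh}
=\sum_{h=0}^J\frac{\binom{r-h}{r-J}}{\binom rJ}
=\frac{r+1}{r+1-J}\le(r+1)^{J/r}.
\]
The inequality holds because $\ln\tau_J$ is convex in $J$. It follows that
$1+\chi^2\le\exp(r(r+1)^{\ell/r}/n)\le e^{0.001}$. The total variation distance is therefore at
most $0.02$.

\paragraph{The other two steps reduce to LWE.}
To pass from $\Hyb_1$ to $\Hyb_0$, replace the $rn+1$ entries by uniform ones, one at a time. In
each step, the LWE challenge supplies $\ba$ and the entry in question, and we choose all other
secrets ourselves. We add noise to the challenge to reach variance $(r+1)\sigma^2$. For $u_0$ we
also add the contribution of $r-1$ known binary vectors.

In $\Hyb_2$ we have $u_0=\sum_iu_{i,j_i}+E$, where $E=e_0-\sum_ie_{i,j_i}$ has variance
$(r+1)^2\sigma^2$. Let $\mathbf v$ be the indicator vector of the $r$ secret entries. Given $E$, the
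vector $(e_{ij})$ is Gaussian with covariance
\[
\sigma^2\big((r+1)\mathbf I-\mathbf v\mathbf v^\top\big)\succeq\sigma^2\mathbf I.
\]
So we can write $e_{ij}=e'_{ij}+e''_{ij}$, where the $e'_{ij}$ are i.i.d.\ $\gaus(0,\sigma^2)$ and
independent of $((e''_{ij}),E)$. The reduction chooses $(j_1,\dots,j_r)$, samples $((e''_{ij}),E)$,
and computes $u_0$ from the other entries and $E$. It can then replace the quantities
$\langle\ba,\bs_{ij}\rangle/q+e'_{ij}$ by uniform ones, one at a time, as before. After $rn$ steps
we reach $\Hyb_3$.

\paragraph{Conclusion.}
Choose one of these $2rn+1$ steps at random, and orient the answer as in Algorithm~1. This
distinguishes LWE samples from uniform ones with advantage $\Omega(1/(rn))$, on average over the
secret. The secret can be rerandomized: subtracting $a_i/q$ from the second component and then
negating $a_i$ replaces $s_i$ by $1-s_i$, and it preserves the uniform distribution. Comparing
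$O(r^2n^2)$ independent runs with as many runs on simulated uniform samples therefore solves the
problem.\qed

\end{document}
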